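# A short proof that a polynomial-time log barrier algorithm can accept greedy moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan-Hon-Tong (2020) stated that a feasible system $Ax>\mathbf 0$, with $A$ an integer matrix of full column rank, can be solved in polynomial time by an algorithm whose inner state may be replaced at any time by a simplex-like greedy move. We give a short proof, using a four-line algorithm that keeps one weight per row. The product of the weights grows exponentially with the number of iterations, while their sum grows at most linearly. The iteration bound holds for any number of moves, each going at most to the first optimum of its line search. The proof includes the bit complexity and needs no convergence theory for Newton's method.

**Keywords:** linear feasibility, log barrier, least squares, greedy improvement, hybridization

## 1 Introduction

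Linear programs can be solved in polynomial time by the ellipsoid method (Khachiyan, 1979) and by interior point methods (Karmarkar, 1984; Nesterov and Nemirovskii, 1994). The guarantees of these methods rest on invariants that a step borrowed from another algorithm may destroy. Chan-Hon-Tong (2020) proposed a log barrier algorithm for $Ax>\mathbf 0$ meant to tolerate such steps, namely greedy moves that raise all the most violated constraints together.

That algorithm minimizes $F(v)=\|A^Tv\|^2-\sum_m\log v_m$. Its analysis bounds the sublevel sets of $F$ and shows that near-minimizers give solutions. It then invokes the two-phase theory of Newton's method for self-concordant functions, checks both phases against greedy moves, and controls square roots and rounding errors. Later versions keep the descent in its first phase (Chan-Hon-Tong, 2022), or add path following and again invoke self-concordance (Chan-Hon-Tong, 2026).

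We prove the main theorem of the 2020 paper with two short lemmas and a count. The theorem asserts that a suitable algorithm exists, and ours differs from the original in two ways. Its Newton step keeps $x=A^Tv$ fixed, so the quadratic term of $F$ plays no role. It also tests the least squares vector computed for that step, so it never has to approach a minimizer. Rounding the weights up to integers is then all the precision control required. Section 2 gives the algorithm and the proof, and Section 3 discusses step lengths and credits the ingredients.

### Notation

$A_m$ is row $m$ of $A$, and $A_E$ is the submatrix of the rows indexed by $E$. The all-ones vector is $\mathbf 1$. Vector inequalities and $\lceil\cdot\rceil$ are componentwise, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm.

## 2 Log barrier algorithm with integer weights

### 2.1 Reduced homogeneous linear feasibility

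An instance is a matrix $A\in\mathbb Z^{M\times N}$ with $\operatorname{Ker}(A)=\{\mathbf 0\}$, for which there is an unknown $\psi$ with $A\psi\ge\mathbf 1$ and $\log\|\psi\|$ polynomially bounded in the binary size of $A$. A *solution* is a rational vector $z$ with $Az>\mathbf 0$.

Let $L$ be the binary size of $A$ plus $\log_2(1+\|\psi\|)$, so that $L$ is polynomial in the input size. Put
$$R=\max_m\|A_m\|,\qquad H=\prod_m\|A_m\|,\qquad K=NH^2 .$$
The rows are nonzero integer vectors, so $1\le R\le H\le2^L$. These quantities appear only in the analysis.

### 2.2 Pseudo vertex and greedy moves

Let $\mu(x)=\min_m A_mx$. This function is concave and $R$-Lipschitz. The *pseudo vertex* of $x$ is $E=\{m: A_mx=\mu(x)\}$. A *proper greedy improvement* is a rational $u\ge\mathbf 0$ with $A_EA_E^Tu=\mathbf 1$. We pad $u$ with zeros outside $E$ and write $d=A^Tu$.

The function $t\mapsto\mu(x+td)$ is concave and piecewise linear, with slope $1$ at $t=0$. Let $t^*>0$ be its least maximizer, or $\infty$ if it is unbounded above. A *greedy move* replaces $x$ by $x+ld$, for any rational $l$ with $0\le l\le t^*$.

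The original statement writes the bound on $l$ as a maximum over $t$, and uses it as the maximizing $t$. Section 3.1 covers the literal reading and tied maximizers as well.

### 2.3 Main statement

**Theorem.** *On every reduced homogeneous linear feasibility instance, the algorithm below returns a solution after $O(ML)$ iterations, each taking time polynomial in $L$. At any point of the run, its inner state $x$ may be replaced by a greedy move. The same bounds hold for any finite number of such replacements, however they are chosen.*

The time spent carrying out the replacements is counted separately. It is polynomial in $L$ and in the binary size of the supplied $l$ and $u$.

**Algorithm.** Keep weights $v\in\mathbb Q^M$, with inner state $x=A^Tv$. Start from $v=\mathbf 1$ and repeat:

1. Set $v\leftarrow\lceil v\rceil$ and store the copy $V=\operatorname{diag}(v)$.
2. Compute $z=(A^TV^2A)^{-1}A^TV\mathbf 1$ and $y=\mathbf 1-VAz$.
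3. If $Az>\mathbf 0$, return $z$.
4. Set $v\leftarrow v+s$, where $s=Vy/(2\|y\|_\infty)$.

When a greedy move is requested, check whether the line $x+\mathbb Rd$ contains a solution. This amounts to $M$ inequalities in one unknown. If it does, return one. Otherwise set $v\leftarrow v+lu$, which replaces $x$ by $x+ld$.

The vectors $z$, $y$ and $s$ depend only on the stored copy $V$, so moves may also arrive while they are being computed.

### 2.4 Proof

Besides the inequality of arithmetic and geometric means, we use two classical facts. The determinant of a Gram matrix is at most the product of its diagonal entries (Hadamard). A nonsingular rational linear system can be solved in polynomial time (Edmonds, 1967).

#### 2.4.1 The product of the weights grows exponentially

**Lemma 1.** *Let $v>\mathbf 0$ and $V=\operatorname{diag}(v)$, and suppose that the test in line 3 fails. Then $A^Ts=\mathbf 0$, $v+s>\mathbf 0$, and*
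$$\prod_m(v_m+s_m)\ge e^{1/4}\prod_m v_m .$$

*Proof.* The matrix $A^TV^2A$ is invertible because $\operatorname{Ker}(A)=\{\mathbf 0\}$. The definition of $z$ gives $A^TVy=\mathbf 0$. Hence $y$ is orthogonal to $VAz=\mathbf 1-y$, that is, $\mathbf 1^Ty=\|y\|^2$.

Some row has $A_mz\le0$, and there $y_m\ge1$. So $h=\|y\|_\infty\ge1$, the vector $s$ is well defined, and $A^Ts=\mathbf 0$. Moreover $v_m+s_m=v_m(1+y_m/(2h))>0$ for every $m$. Since $\log(1+r)\ge r-r^2$ for $|r|\le\frac12$, and $\|y\|\ge h$,
$$\sum_m\log\Big(1+\frac{y_m}{2h}\Big)\ge\|y\|^2\Big(\frac1{2h}-\frac1{4h^2}\Big)\ge\frac h2-\frac14\ge\frac14 .\qquad\square$$

Roundings and greedy moves only increase weights. Thus, if line 1 produces $v$, its next execution produces a vector that is at least $v+s$, whenever the moves occur.

For the rest of the proof, consider the moment just after line 1, when $k\ge0$ iterations have been completed. By induction, $v>\mathbf 0$ and
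$$\prod_m v_m\ge e^{k/4}.\tag{1}$$

#### 2.4.2 The length of a greedy move is bounded by its gain

**Lemma 2.** *A greedy move from $x$ to $x'$ satisfies $\|x'-x\|\le K\,(\mu(x')-\mu(x))$.*

*Proof.* Let $B$ consist of a maximal independent set of rows of $A_E$, and let $G=BB^T$. The vector $d$ lies in the row space of $B$ and satisfies $Bd=\mathbf 1$, so $d=B^TG^{-1}\mathbf 1$. Therefore
$$p=\det(G)\,d=B^T\operatorname{adj}(G)\mathbf 1$$
is an integer vector and a positive multiple of $d$.

By Hadamard's inequality, $\det G$ and the diagonal entries of $\operatorname{adj}(G)$ are at most $H^2$. As $\operatorname{adj}(G)$ is positive definite, all its entries are at most $H^2$. It has at most $N$ rows, so
$$\|p\|^2=\det(G)\,\mathbf 1^T\operatorname{adj}(G)\mathbf 1\le N^2H^4=K^2 .$$

The slopes of the concave function $t\mapsto\mu(x+tp)$ are among the integers $A_mp$. Before its least maximizer they are positive, hence at least $1$. Writing $x'=x+\tau p$, we get $\mu(x')-\mu(x)\ge\tau\ge\|x'-x\|/K$. $\square$

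#### 2.4.3 The sum of the weights grows at most linearly

Follow $x$ from the origin, where $\mu=0$, counting the initialization as a rounding from $v=\mathbf 0$ to $v=\mathbf 1$. Line 4 does not move $x$. Each of the $k+2$ roundings adds a vector of $[0,1]^M$ to $v$. Together they move $x$ by a distance of at most
$$D=(k+2)MR,$$
and so they lower $\mu$ by at most $RD$.

Just after the latest greedy move, if there was one, we had $\mu(x)\le0$, since otherwise the algorithm would have stopped. So all greedy moves together have raised $\mu$ by at most $RD$. By Lemma 2, their total length is at most $KRD$. Hence $\|x\|\le(1+KR)D$.

Since $v>\mathbf 0$ and $A\psi\ge\mathbf 1$, we have $\sum_m v_m\le v^TA\psi=x^T\psi\le\|x\|\,\|\psi\|$. With $C=\|\psi\|R(1+KR)$, this gives
$$\frac1M\sum_m v_m\le(k+2)\,C.\tag{2}$$

#### 2.4.4 The algorithm stops in polynomial time

By (1), (2) and the inequality of the means,
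$$e^{k/(4M)}\le(k+2)\,C\le 8M\Big(1+\frac k{8M}\Big)C\le8MC\,e^{k/(8M)} .$$
Therefore
$$k\le8M\log(8MC)=O(ML).$$
So the algorithm stops within $O(ML)$ iterations, and it stops only by returning a solution.

By (2), the weights after line 1 are positive integers of $O(L)$ bits. Line 2 thus solves an integer system with $O(L)$-bit coefficients, and $z$, $y$ and $s$ are computed exactly in time polynomial in $L$.

Until the next rounding, $v$ changes only by the addition of $s$ and of the supplied vectors $lu$. Testing lines, adding these vectors and rounding take time polynomial in $L$ and in the size of the supplied data. The rounding then clears all denominators. This proves the theorem. $\blacksquare$

## 3 Discussion

### 3.1 Which step lengths are covered?

**Short moves.** Call a move *short* if the rows of $E$ remain nonpositive, that is, $\mu(x)+l\le0$. This includes every executed move that stops no later than the first point where a new row joins $E$. Since $d^Tx=\mu(x)\,\mathbf 1^Tu$ and $\|d\|^2=\mathbf 1^Tu$, a short move satisfies
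$$\|x+ld\|^2-\|x\|^2=l\,(2\mu(x)+l)\,\mathbf 1^Tu\le0 .$$
If all moves are short, then $\|x\|\le D$ and Lemma 2 is not needed. The count becomes $k\le8M\log(8MR\|\psi\|)$, which is also our bound for a run without moves. The estimates of Chan-Hon-Tong (2020) give $O(M^2+M\log(R\|\psi\|))$ steps.

**Long moves.** The original argument that greedy moves decrease $F$ assumes that the rows of $E$ carrying weight in $u$ remain nonpositive. This can fail before $t^*$. Take
$$A=\begin{pmatrix}8&0&0\\1&-1&0\\-1&1&1\\0&1&-1\end{pmatrix},\qquad \psi=(4,3,2)^T,\qquad v=(\tfrac18,1,3,4)^T .$$
Then $x=(-1,6,-1)^T$ and $E=\{1\}$. The move with $l=t^*$ ends at $(\frac{11}2,6,-1)^T$, where $\mu=-\frac12$, and it increases $F$ by $\frac{117}4-\log\frac{15}2>0$. Lemma 2 is what lets the present proof cover the whole range of $l$.

**The literal reading.** Suppose $l$ is bounded by the maximum *value* of $\mu(x+td)$. Then $l>0$ is possible only when the line contains a solution, and the algorithm returns one at once. The theorem therefore holds under this reading too.

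**Tied maximizers.** Suppose a move may continue past $t^*$ to another maximizer. The algorithm can step back to $t^*$ without changing $\mu$, and the theorem applies unchanged.

It also remains polynomial without stepping back, even for arbitrary $l\ge0$. Let $T$ be the sum of the excesses $\max(l-t^*,0)$. Since $\|d\|\le\|p\|\le K$, they move $x$ by at most $KT$. Counting them with the roundings in Section 2.4.3 replaces $C$ by $C(1+KT)$. This gives $O(M(L+\log(1+T)))$ iterations, which is polynomial in $L$ and in the size of the supplied step lengths.

### 3.2 Comparison with earlier log barrier methods

The vector $Vy$ is the Newton direction of $-\sum_m\log v_m$ on $\{v>\mathbf 0:A^Tv=x\}$, and hence that of $F$ restricted to this set. The inner state determines this set and the candidate solution $z=(A^TV^2A)^{-1}x$. Every greedy move with $l>0$ is kept, and it strictly improves the same barrier as line 4. As in the original paper, the guarantee is that moves preserve the complexity bound, and no speed-up is claimed.

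Several ingredients are known.

- The representation $x=A^Tv$, the inequality $\mathbf 1^Tv\le\psi^Tx$ and the idea of rounding upward come from Chan-Hon-Tong (2020).
- The scaled projection and its least squares multiplier go back to Dikin (1967), and the logarithmic estimate in Lemma 1 is of the kind used by Karmarkar (1984).
- That a small Newton step yields a dual feasible point is standard in interior point theory; see Roos and Vial (1992).
- Chubanov (2015) solves feasibility problems by projecting and rescaling. Nesterov (2026) derives barrier methods with equality constraints from Gordan's alternative.
- Comparing two growth rates follows the perceptron proof of Novikoff (1962). A least squares reweighting that starts from unit weights and is analysed through a sum and a product appears in arXiv:2612.50869. There it is attributed to Zamir and serves to satisfy all but a prescribed fraction of the rows.

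The contribution here is the combination that proves the theorem. Since the Newton step fixes $x$, all rounding errors and all greedy moves are absorbed by the single bound (2), with Lemma 2 accounting for the moves.

## 4 Conclusion

The theorem of Chan-Hon-Tong (2020) follows from comparing the product of the weights with their sum. The same comparison bounds the number of iterations and the size of the numbers, with or without greedy moves. The bound is weakly polynomial, and we do not know on which instances the moves make the algorithm faster.
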